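# Detection Limits of the Random $r$-Factor Proximity Catch Digraph Under Segregation and Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceyhan, Priebe and Wierman test spatial randomness by reducing $n$ points in a simplex to a proximity catch digraph with expansion factor $r$, and the digraph to its relative density. We determine the cost of each reduction against their two alternatives, which forbid a fraction $\delta\to0$ of the simplex near the vertices (segregation) or around the centroid (association). The dimension $d\ge2$ is fixed, and $r\ge1$ may depend on $n$ in any way with $r^d=o(n)$. Put $\theta=r^d-1$. The smallest $\delta$ that any function of the digraph can detect has order
$$\frac1n+\frac1{\sqrt{n+n^2\theta\log(2+1/\theta)}}\quad\text{under segregation,}\qquad \frac1n+\frac{(r^d/n)^{d/2}}{\sqrt n}\quad\text{under association.}$$
The relative density test needs $(nr^d)^{-1/2}$ and $(r^d/n)^{1/2}$, respectively. We also find the best limiting power in two ranges where the digraph loses information. Under segregation with $1/(n\log n)\ll\theta\ll1$ it is that of a normal shift. Under association with $n^{1-1/d}\ll r^d\ll n$ it is that of a normal mixture, governed by the volume of the zero cell of a Poisson hyperplane tessellation.

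## 1 Introduction

Random digraphs built from the relative positions of two classes of points entered statistics with the class cover catch digraph of Priebe, DeVinney and Marchette (2001). Ceyhan and Priebe (2005) replaced its balls by $r$-factor proximity regions inside Delaunay cells, and tested for segregation and association with the domination number. Ceyhan, Priebe and Wierman (2004), cited below as CPW, used the relative density instead. They proved asymptotic normality and chose $r$ by Pitman efficacy. Similar analyses followed for central similarity digraphs (Ceyhan, Priebe and Marchette, 2007; Ceyhan, 2014), underlying graphs (Ceyhan, 2009) and interval catch digraphs (Ceyhan, 2016).

These works evaluate particular statistics at a fixed value of the expansion parameter. In CPW the first derivative of the mean with respect to the linear size $\epsilon$ of the forbidden region vanishes, so the local alternatives have $\epsilon\asymp n^{-1/4}$. The points themselves reveal the forbidden region at $\epsilon\asymp n^{-1/2}$. Moreover, in a single triangle the efficacy tends to infinity under segregation and to zero under association as $r\to\infty$. This leaves open how much can be gained by letting $r$ depend on $n$ or by changing the statistic, and how much is lost once the digraph is formed.

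In this article we answer these questions by lower bounds that hold for all functions of the digraph, together with tests that attain them. Section 3.1 treats the relative density. Sections 3.2 and 3.3 contain the main results, and Section 3.4 compares them. In the plane, the digraph retains the rate $\epsilon\asymp n^{-1/2}$ against both alternatives exactly when $r$ stays away from 1 and $r=O(n^{1/4})$. At $r=1$, no digraph statistic improves on the rate $n^{-1/4}$ against segregation. Section 3.5 covers a fixed number of Delaunay cells, and related work is discussed in Section 4. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 $r$-Factor Proximity Catch Digraphs

Fix $d\ge2$ and put $q=d+1$. Let $T\subset\mathbb R^d$ be a simplex with barycentric coordinates $\lambda_1,\dots,\lambda_q$, and normalize volume so that $|T|=1$. Write
$$t_v=1-\lambda_v,\qquad s_v=t_v^d,\qquad t_*=d/q .$$
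At the centroid $o$, every $t_v$ equals $t_*$. The vertex region of $x$ is the index $v(x)$ that minimizes $t_v(x)$, and $t(x)$ denotes the minimum. The $r$-factor proximity region of CPW is
$$N^r(x)=\{y\in T:\ t_{v(x)}(y)\le u(x)\},\qquad u(x)=\min\{1,\,r\,t(x)\}.$$
The digraph on $X_1,\dots,X_n$ has an arc $X_i\to X_j$, $i\ne j$, when $X_j\in N^r(X_i)$. Its relative density $\rho_n$ is the number of arcs divided by $n(n-1)$. We use the abbreviations
$$\kappa=r^d,\qquad \theta=\kappa-1,\qquad \zeta=\kappa/n .$$
Points of $A=\{x:u(x)<1\}$ are called *active*. An inactive point has an arc to every other point, and $|A|\le q/\kappa$.

Let $X$ be uniform on $T$. Each $s_v(X)$ is uniform on $[0,1]$. Given $t_v(X)=z$, the other $d$ barycentric coordinates are uniform subject to having sum $z$. Let $\psi(z)$ be the conditional probability that all of them are below $1-z$. Then
$$P\bigl(v(X)=v,\ t(X)\in \mathrm dz\bigr)=d\,z^{d-1}\psi(z)\,\mathrm dz,\qquad 0<z<t_*. \tag{1}$$
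The function $\psi$ is nonincreasing, equals 1 on $(0,1/2]$, and equals $(q(t_*-z)/z)^{d-1}$ near $t_*$. Hence the distribution function $G$ of $t(X)^d$ is concave on $[0,\infty)$ and $q$-Lipschitz. On $[0,t_*^d]$ it is strictly increasing and not linear.

### 2.2 Null and Alternative Hypotheses

Under the null hypothesis $P_0$ the points are independent and uniform on $T$. Under an alternative $P_1$ they are independent and uniform on $T\setminus F$, where $|F|=\delta$. For small $a_1,\dots,a_q$, the set
$$\Sigma(a_1,\dots,a_q)=\{x:\ t_v(x)>t_*-a_v\text{ for all }v\}$$
is an inverted simplex of volume $(\sum_v a_v)_+^d$. The alternatives of CPW are
$$\text{segregation: } F=\bigcup_v\{s_v\le\delta/q\},\qquad \text{association: } F=\Sigma(\delta^{1/d}/q,\dots,\delta^{1/d}/q).$$
In their planar notation, $\delta=4\epsilon^2$ and $\delta=12\epsilon^2$, respectively.

Both $r$ and $\delta$ may depend on $n$. **Throughout, we assume that $\delta\to0$ and $\kappa=o(n)$.** The second condition is necessary for consistent testing. If $\kappa/n$ is bounded below, the digraph is complete with probability bounded below under both hypotheses.

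### 2.3 Detection Boundary and Power Envelope

A *digraph test* is a possibly randomized test that sees only the digraph. A sequence of tests has *level* $\alpha\in(0,1)$ if the upper limit of its size is at most $\alpha$. It is *powerless* if its power minus its size tends to 0. We call $\delta^*$ the *detection boundary* if the following two statements hold.

1. When $\delta/\delta^*\to0$, every sequence of digraph tests is powerless.
2. For each $\alpha$, some level $\alpha$ sequence of digraph tests, not depending on $\delta$, has power tending to 1 whenever $\delta/\delta^*\to\infty$.

The *power envelope* is $\beta$ if no level $\alpha$ sequence of digraph tests has upper limiting power above $\beta$, and some such sequence has power tending to $\beta$.

The full sample satisfies
$$\mathrm{TV}(P_0^n,P_1^n)\le n\delta,\qquad dP_1^n/dP_0^n\le(1-\delta)^{-n}. \tag{2}$$
So no test of any kind improves on the order $1/n$.

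We use the following consequence of the Neyman–Pearson lemma and Le Cam's lemmas (van der Vaart, 1998, Chapter 6).

**Fact:** Suppose that the digraph is a possibly randomized function of data whose likelihood ratio converges in law under $P_0$ to $\Lambda$, where $E\Lambda=1$. If $\Lambda\equiv1$, all digraph tests are powerless. If $\Lambda$ has a continuous law and $P(\Lambda>c_\alpha)=\alpha$, the limiting power at level $\alpha$ is at most $E[\Lambda\,\mathbf I(\Lambda>c_\alpha)]$. This bound is attained by any statistic that equals the log-likelihood ratio up to $o_P(1)$ under $P_0$.

We pass to subsequences freely, so that, for example, $\kappa$ is either bounded or divergent. The letters $c,C$ denote positive constants, and "whp" means with probability tending to 1.

## 3 Detection Under the Alternative Hypotheses

### 3.1 The Relative Density Test

The test statistic of CPW is $R=\sqrt{n/\nu}\,(\rho_n-\mu)$. Here $\mu=E_0\rho_n$ and $\nu=\mathrm{Cov}_0[h_{12},h_{13}]$, where $h_{ij}$ counts the arcs between $X_i$ and $X_j$.

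**Theorem 1:** Under $P_0$, $R\to\mathcal N(0,1)$ in law.

(a) Under segregation, the same limit holds if $\delta\sqrt{n\kappa}\to0$, and $R\to+\infty$ in probability if $\delta\sqrt{n\kappa}\to\infty$.

(b) Under association, the same limit holds if $\delta\sqrt{n/\kappa}\to0$, and $R\to-\infty$ in probability if $\delta\sqrt{n/\kappa}\to\infty$.

See Appendix 1 for the proof. The two thresholds have product $1/n$, so whatever a large $r$ gains against segregation is lost against association.

### 3.2 Optimal Tests Under Segregation

Let $\Delta$ be the minimum out-degree. Let $\chi_k$ be the number of sets of $k$ vertices that no arc leaves and in which every pair is joined by at least one arc. For $0<\theta<1/2$, put
$$p=(2q)^{-d},\qquad \omega=\log(1/\theta),\qquad k_0=\theta^{-1/2}\omega^{-1/4},\qquad L=\lfloor\min\{1/\theta,\ pn/2\}\rfloor,$$
$$\Gamma=\sqrt{\frac{2}{q\theta\omega}}\ \sum_{k_0<k\le L}\frac{q\kappa^{-k}-\chi_k}{k}.$$
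For other values of $\theta$, put $\Gamma=0$. We read $\theta\log(2+1/\theta)$ as 0 at $\theta=0$.

**Theorem 2:** Consider the segregation alternative, and let $h\in(0,\infty)$.

(a) The detection boundary is
$$\delta_S=\frac1n+\frac1{\sqrt{n+n^2\theta\log(2+1/\theta)}}.$$
It is attained by rejecting for large values of $\max\{R,\Gamma,\Delta/\kappa\}$.

(b) If $\theta\to0$, $\theta\,n\log n\to\infty$ and $n\delta\sqrt{\theta\log(1/\theta)/(2q)}\to h$, the power envelope is $\Phi\bigl(h-\Phi^{-1}(1-\alpha)\bigr)$. It is attained by $\Gamma$.

(c) If $\kappa\to\infty$ and $n\delta\to h$, the power envelope is $\min\{1,\alpha e^h\}$. It is attained by $\Delta$, and no test based on the points does better.

See Appendix 2 for the proof. The logarithm arises as follows. At $r=1$ the points near a vertex form a transitive tournament wherever they lie, so only their number is visible. For small $\theta$, the $k$th and $(k+1)$st of them catch each other with probability about $\theta k$. Segregation changes this to about $\theta(k+m)$, where $m=n\delta/q$. Rank $k$ therefore carries information about $\theta m^2/k$ for $m\ll k\ll\min\{1/\theta,n\}$, and these contributions form a harmonic sum.

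### 3.3 Optimal Tests Under Association

Let $E_v^-,E_v^+$, $1\le v\le q$, be independent exponential variables of rate $d\,t_*^{d-1}$. In the hyperplane $\sum_vy_v=0$ of $\mathbb R^q$, normalize volume so that $\{y:y_v\le1/q\text{ for all }v\}$ has volume 1. Let $V$ be the volume of
$$\{y:\ -E_v^-<y_v<E_v^+\text{ for all }v\}.$$
This is the cell containing the origin in a Poisson hyperplane tessellation with $q$ directions.

**Theorem 3:** Consider the association alternative.

(a) The detection boundary is
$$\delta_A=\frac1n+\sqrt{\frac{\zeta^d}{n}} .$$

(b) If $n\zeta^d\to\infty$ and $\delta\sqrt{n/\zeta^d}\to h\in(0,\infty)$, the power envelope is $E[\Lambda\,\mathbf I(\Lambda>c_\alpha)]$. Here
$$\Lambda=\exp\Bigl(\frac{hZ}{\sqrt V}-\frac{h^2}{2V}\Bigr),\qquad P(\Lambda>c_\alpha)=\alpha,$$
and $Z$ is standard normal and independent of $V$.

See Appendix 3 for the proof. The test for (a) selects $q$ vertices whose proximity regions cover all of $T$ except a small central simplex. It compares the number of vertices they fail to dominate with the number predicted by their out-degrees.

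### 3.4 Comparison of the Tests

Reading off when $\delta_S$ and $\delta_A$ are $O(1/n)$ gives the following.

**Corollary 1:** The digraph attains the optimal order $\delta\asymp1/n$ against both alternatives if and only if $\liminf r>1$ and $r=O\bigl(n^{(d-1)/d^2}\bigr)$.

Table 1 states the planar results in terms of the parameter $\epsilon$ of CPW.

| Range of $r$ | Segregation: density | Segregation: best digraph test | Association: density | Association: best digraph test |
|---|---|---|---|---|
| $r-1\le\frac1{n\log n}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $\frac1{n\log n}\le r-1\le\frac12$ | $n^{-1/4}$ | $n^{-1/2}\bigl[(r-1)\log\frac1{r-1}\bigr]^{-1/4}$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $\frac32\le r\le n^{1/4}$ | $n^{-1/4}r^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}r^{1/2}$ | $n^{-1/2}$ |
| $n^{1/4}\le r\ll n^{1/2}$ | $n^{-1/4}r^{-1/2}$ | $n^{-1/2}$ | $n^{-1/4}r^{1/2}$ | $n^{-3/4}r$ |

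*Table 1: Order of the smallest detectable $\epsilon$ in one triangle.*

### 3.5 Multiple Triangle Case

Fix a Delaunay tessellation with $J$ simplices of relative volumes $w_1,\dots,w_J$. The null hypothesis is uniformity on their union. The alternatives forbid the same fraction $\delta$ of every cell, as in Section 2.2. The digraph is formed within cells, and each vertex is marked with its cell.

**Corollary 2:** The detection boundaries are again $\delta_S$ and $\delta_A$. If the $w_j$ are not all equal and $\delta=o(n^{-1/2})$, then for every choice of $r$ the standardized relative density has its null normal limit under both alternatives.

**Proof:** The cell counts $n_j$ have the same law under both hypotheses, and $n_j\asymp n$ whp. Given the counts, the cell digraphs are independent, so their total variation distances add up to an upper bound. Replacing $n$ by $n_j$ changes $\delta_S$ and $\delta_A$ by bounded factors. This gives the lower bounds, and testing in one cell gives the upper bounds.

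For the last statement, $E_0[h_{12}\mid X_1]$ has mean $2\mu w_j$ on cell $j$. Also $\mu\ge1/(2q)$, because two points in one vertex region are always joined. So the variance of this projection is bounded below, and $\rho_n$ is asymptotically normal on the scale $n^{-1/2}$. Replacing each point of $F$ by a fresh point from $P_1$ changes $\rho_n$ by at most $2\delta$ in mean absolute value. $\blacksquare$

## 4 Discussion

The efficacy analysis of CPW points to large $r$ for segregation and to $r$ near 1 for association. At the level of rates, this conflict comes from the statistic. For any fixed $r>1$ the digraph detects either alternative once $n\gg1/\delta$, whereas the relative density needs $n\gg1/\delta^2$. Pushing either recommendation far enough, however, destroys information about the other alternative that no digraph statistic can recover.

Lower bounds for all tests that see only a geometric graph are familiar from Bubeck, Ding, Eldan and Rácz (2016), who distinguish such graphs from Erdős–Rényi graphs. Estimating geometric quantities from neighbor counts, as we do in Appendix 3, is used for disk graphs by Díaz, McDiarmid and Mitsche (2018) and by Dani, Díaz, Hayes and Moore (2021). The logarithm in Theorem 2 is analogous to the one in Woodroofe (1972) for translating a density that vanishes linearly at an endpoint. Here the linear factor is produced by the digraph, since the density of the points has a jump. We know of no earlier published bound over all statistics of a proximity catch digraph.

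The boundaries cover every $r$ with $r^d=o(n)$, but the exact envelopes are obtained only in the stated ranges, and not for fixed $r$. The dimension and the number of cells are fixed. The order $1/n$ also relies on the forbidden set being empty of points, as it is in the alternatives of CPW.

## Appendix 1: Proof of Theorem 1

Let $g(x,y)\in\{0,1,2\}$ count the arcs missing between $x$ and $y$. Then $1-\rho_n$ is a $U$-statistic with kernel $g/2$. For independent uniform $X,Y$, put $g_1(x)=Eg(x,X)$ and $\gamma=Eg(X,Y)$. We have $\nu=\mathrm{Var}\,g_1(X)$ and
$$g_1(x)=1-u(x)^d+\frac1q\sum_vG\bigl(s_v(x)/\kappa\bigr),\qquad \gamma=2\int_0^1G(y/\kappa)\,\mathrm dy. \tag{3}$$
Since $g(x,y)\le\mathbf I_A(x)+\mathbf I_A(y)$, all three hypotheses give $Eg^2\le C/\kappa$ and $\mathrm{Var}\,\rho_n\le C/(n\kappa)$.

### The null distribution

Let $c_0$ be the probability, at $r=1$, that $X\to Y$ and $v(X)\ne v(Y)$. It is positive, as one sees by taking $X$ near $o$ and $Y$ near the midpoint of an edge.

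For any $r$, the probability that $X\not\to Y$ and $v(X)\ne v(Y)$ is at most $d/q-c_0$. It is also at most $(d/q)|A|=(d/q)G(1/\kappa)$. A pair within one region misses at most one arc. Therefore
$$\gamma\le1-c_0+(d/q)G(1/\kappa).$$

Suppose that $s_v(x)\le\eta/\kappa$ with $\eta$ small. Then $u(x)^d\le\eta$, and $t_{v'}(x)\ge1-\eta^{1/d}$ for $v'\ne v$. By (3), we can fix $\eta>0$, independent of $r$, such that
$$g_1(x)-\gamma\ge c_0/2\quad\text{whenever } \min_v s_v(x)\le\eta/\kappa. \tag{4}$$
Hence $\nu\asymp1/\kappa$, and $n\nu\to\infty$. The linear term of the Hoeffding decomposition has bounded summands, so Lindeberg's theorem applies to it. The remainder has variance $O(1/(n^2\kappa))=o(\nu/n)$. This proves the null limit.

### Below the thresholds

Obtain a sample from $P_1$ by replacing each null point in $F$ with an independent point from $P_1$. Its relative density $\rho_n'$ satisfies $E|\rho_n'-\rho_n|\le2\delta$.

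Under association with $\kappa\to\infty$, the sets $F$ and $A$ are eventually disjoint. The value of $g$ on a pair can then change only if one member is replaced and the new pair has an active member. Thus $E|\rho_n'-\rho_n|\le C\delta/\kappa$ under association, whether $\kappa$ is bounded or divergent.

Below the stated thresholds these bounds are $o((n\kappa)^{-1/2})$, so the limit of $R$ is unchanged.

### Above the thresholds

Let $\gamma_1$ be the mean of $g$ under $P_1$. Let $\bar g_1$ and $\bar g$ be the averages of $g_1$ over $F$ and of $g$ over $F\times F$. Then
$$(1-\delta)^2(\gamma_1-\gamma)=2\delta(\gamma-\bar g_1)+\delta^2(\bar g-\gamma). \tag{5}$$

First let $\kappa$ converge to a finite limit. Under segregation, (4) and (5) give $\gamma-\gamma_1\ge c\delta$. For association, put $y_0=\kappa t_*^d$, so that $g_1(o)=(1-y_0)_++G(t_*^d/\kappa)$. By the properties of $G$ in Section 2.1,
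$$\gamma\ge G(1/\kappa)>g_1(o)\quad\text{if }y_0\ge1,\qquad \gamma>2(1-y_0)+y_0\ge g_1(o)\quad\text{if }y_0<1.$$
The expressions in (3) are continuous in $(x,\kappa)$, so (5) gives $\gamma_1-\gamma\ge c\delta$.

Now let $\kappa\to\infty$. Then $G(s)=qs$ on $[0,1/\kappa]$ and $\gamma=q/\kappa$. Under segregation,
$$\gamma_1\le\frac{2q}{(1-\delta)^2}\int_{\delta/q}^{\infty}(1-\kappa s)_+\,\mathrm ds=\gamma\,\frac{(1-\kappa\delta/q)_+^2}{(1-\delta)^2},$$
so $\gamma-\gamma_1\ge c\min\{\delta,1/\kappa\}$. Under association, $\bar g=0$ and $\bar g_1=\gamma(t_*^d+o(1))$, so $\gamma_1-\gamma\ge c\delta/\kappa$.

In each case the shift is of larger order than $(n\kappa)^{-1/2}$, and Chebyshev's inequality completes the proof. $\blacksquare$

## Appendix 2: Proof of Theorem 2

### Reduction to censored gaps

Suppose that $\theta<1/2$. Then $r<1+1/(2d)$, so $u(x)<1-1/(2q)$ for all $x$. Define the corners $\mathcal K_v=\{s_v\le p\}=\{t_v\le1/(2q)\}$. A point of $\mathcal K_v$ has $t_{v'}\ge1-1/(2q)$ for $v'\ne v$, so no point from another vertex region catches it.

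Let $N_v$ be the number of points in $\mathcal K_v$. If $\theta=0$, the counts $N_v$ and the points outside the corners determine the digraph up to labels. The labels can be assigned uniformly at random under both hypotheses.

If $\theta>0$, we work on the event that every $N_v>L$, which holds whp under both hypotheses. Let $S_{v,1}<\dots<S_{v,N_v}$ be the values of $s_v/p$ in $\mathcal K_v$. Put $\vartheta=1-1/\kappa\le\theta$ and
$$W_{v,k}=\min\{\vartheta,\ 1-S_{v,k}/S_{v,k+1}\},\qquad I_{v,k}=\mathbf I(W_{v,k}<\vartheta),\qquad k\le L.$$
Up to labels, the digraph is almost surely a function of
$$(N_v)_v,\quad\text{the points outside the corners},\quad (S_{v,k})_{v,\,k>L},\quad (W_{v,k})_{v,\,k\le L}. \tag{6}$$
Indeed, the $k$th point of a corner is caught by every later point of its vertex region. It catches a later point exactly when the ratio of their $s_v$ values is at most $\kappa$. If a gap with $W_{v,j}=\vartheta$ lies between them, that ratio almost surely exceeds $\kappa$. Otherwise the ratio can be computed from (6).

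A set of at most $L$ vertices that no arc leaves is a union of initial segments of corners. Different corners are not joined. Hence $\chi_k=q-\sum_vI_{v,k}$ for $k\le L$, and
$$\Gamma=\sqrt{\frac2{q\theta\omega}}\ \sum_v\sum_{k_0<k\le L}\frac{I_{v,k}-(1-\kappa^{-k})}{k}. \tag{7}$$

Given the counts, the corners are independent. In a corner with $N$ points we may write
$$S_k=(U_k+b)/(1+b),$$
where $U_1<\dots<U_N$ are uniform order statistics. Here $b=0$ under $P_0$, and $b=\delta/(qp-\delta)$ under $P_1$.

For $m\ge0$, let $Q_m$ be the joint law of the variables $\min\{\vartheta,\,B_k/(1+m/k)\}$, $k\le L$, where the $B_k\sim\mathrm{Beta}(1,k)$ are independent.

**Lemma 1:** Let $N>L\ge1$ and $b,m\ge0$. Write $S_{>L}=(S_k)_{k>L}$ and $W=(W_k)_{k\le L}$.

(i) The law of $S_{>L}$ is within $Nb/\sqrt L$, in total variation, of its law at $b=0$.

(ii) The law of $(S_{>L},W)$ is within
$$\vartheta\bigl(2+m+Nb+2Nb\sqrt L+L\,|Nb-m|\bigr)$$
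of $\mathcal L(S_{>L})\otimes Q_m$. The two laws are equal when $b=m=0$.

**Proof:** (i) Given $S_{L+1}$, the law of the higher order statistics does not depend on $b$. Moreover,
$$-\log(1-S_{L+1})=-\log(1-U_{L+1})+\log(1+b).$$
The first term on the right is a sum of independent exponentials of rates $N,\dots,N-L$. Its density is log-concave, with standard deviation at least $\sqrt L/N$. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Shifting a unimodal density by at most $b$ moves it in total variation by at most $b$ times its maximum. This proves (i).

(ii) The variable $B_k=1-U_k/U_{k+1}$ is $\mathrm{Beta}(1,k)$ and independent of $(U_j)_{j>k}$ (Rényi, 1953). We have
$$W_k=\min\{\vartheta,\,B_k/\xi_k\},\qquad \xi_k=1+b/U_{k+1}.$$
Reveal $W_L,\dots,W_1$ in this order. By the chain bound for total variation and convexity, the distance in question is at most the sum over $k$ of the expected distance between $\mathcal L(W_k\mid (U_j)_{j>k})$ and the $k$th factor of $Q_m$.

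For fixed $\xi$, the density of $B_k/\xi$ at $z$ is $k\xi(1-\xi z)_+^{k-1}$. For $k\ge2$ this is $k$-Lipschitz in $\xi$, since its derivative is $k$ times a difference of two binomial probabilities. The $k$th term is therefore at most $k\vartheta\,E|\xi_k-1-m/k|$.

The beta moments
$$EU_{k+1}^{-1}=\frac Nk,\qquad EU_{k+1}^{-2}=\frac{N(N-1)}{k(k-1)}$$
give $\mathrm{Var}\,U_{k+1}^{-1}\le N^2/(k^2(k-1))$. So the $k$th term is at most $\vartheta\bigl(|Nb-m|+Nb/\sqrt{k-1}\bigr)$.

The term $k=1$ is at most the sum of the two probabilities of being uncensored, which is at most $\vartheta(2+Nb+m)$. Summing over $k$ proves (ii). $\blacksquare$

**Lemma 2:** Let $0<\theta\to0$ and $m\sqrt{q\theta\omega/2}\to h\in[0,\infty)$. If $h>0$, assume also that $\theta\ge1/(n\log n)$. Then, under $Q_0^{\otimes q}$ and with $\Gamma$ given by (7),
$$\log\frac{dQ_m^{\otimes q}}{dQ_0^{\otimes q}}=h\Gamma-\frac{h^2}2+o_P(1),\qquad h\Gamma\to\mathcal N(0,h^2)\text{ in law}.$$

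**Proof:** The assumptions give $m^2\theta\to0$, $m/k_0\to0$ and $\theta k_0^2\to0$. The likelihood ratio of one coordinate is
$$1+Y_{v,k}=\Bigl(1+\frac mk\Bigr)^{I_{v,k}}\Bigl(1-\frac{mW_{v,k}}{k(1-W_{v,k})}\Bigr)^{k-I_{v,k}}.$$
The second factor is $1+O(m\theta)$, uniformly.

Under $Q_0^{\otimes q}$ the $I_{v,k}$ are independent, with means $1-\kappa^{-k}\le k\theta$. Whp they all vanish for $k\le k_0$. Those coordinates then contribute $O(k_0m\theta)=o(1)$ to the logarithm.

For $k>k_0$ we have $Y_{v,k}=(m/k)I_{v,k}+O(m\theta)$. These variables are independent, centered and uniformly $o(1)$. The remainders have total variance $O(Lm^2\theta^2)=o(1)$. Thus
$$\sum_v\sum_{k_0<k\le L}Y_{v,k}-m\sqrt{q\theta\omega/2}\;\Gamma\to0\quad\text{in mean square.}$$
Since $\kappa^{-k}(1-\kappa^{-k})=k\theta(1+O(k\theta))$,
$$\mathrm{Var}\,\Gamma=\frac2\omega\bigl(\log^+(L/k_0)+O(1)\bigr). \tag{8}$$
This is always bounded. It tends to 1 when $\theta\ge1/(n\log n)$, because then $\log L\sim\omega$ and $\log k_0\sim\omega/2$.

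Lindeberg's theorem now gives $\sum Y_{v,k}\to\mathcal N(0,h^2)$, and $\sum Y_{v,k}^2\to h^2$ in probability. Expanding $\log(1+Y_{v,k})$ completes the proof. $\blacksquare$

### Part (b) and the lower bound in (a)

If $\theta$ is bounded below, then $\delta_S\asymp1/n$ and (2) gives the lower bound. So let $\theta\to0$. Both $\delta=o(\delta_S)$ and the hypotheses of (b) imply $n\delta^2\to0$.

The probability of each corner changes by $O(\delta)$ between the hypotheses. By the chi-square bound, the laws of $(N_v)_v$ differ by $O(\delta\sqrt n)=o(1)$ in total variation. Given the counts, the outside points have the same law under both hypotheses. This settles $\theta=0$.

For $\theta>0$, put $m=n\delta/q$. Lemma 2 applies, with $h=0$ when $\delta=o(\delta_S)$. Under $P_1$,
$$N_vb=m+O_P(\delta\sqrt n+n\delta^2)=m+o_P(1).$$
Also $\vartheta L\le1$ and $m^2/L\le Cm^2(\theta+1/n)\to0$. Both bounds in Lemma 1 therefore tend to 0 in probability.

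Consequently, up to $o(1)$ in total variation, the data (6) consist of two independent parts. One has the same law under both hypotheses. The other has law $Q_0^{\otimes q}$ under $P_0$ and $Q_m^{\otimes q}$ under $P_1$. Lemma 2 and the Fact give both assertions.

### The upper bound in (a)

Under $P_0$, the statistic $R$ is tight by Theorem 1. So is $\Gamma$, since (8) is bounded for $0<\theta<1/2$. Put $\sigma_v=\min_is_v(X_i)$. Whp the minimizing point lies in region $v$. Its out-degree is then a binomial count whose mean given $\sigma_v$ is at most $n\kappa\sigma_v$. Hence $\Delta/\kappa$ is tight too.

It remains to show that one of the three statistics diverges when $\delta/\delta_S\to\infty$.

*Case 1: $\theta<1/(n\log n)$.* Here $\delta_S\asymp n^{-1/2}$, and $R\to\infty$ by Theorem 1.

*Case 2: $\theta\ge1/(n\log n)$ and $\theta\to0$.* Here $n\delta\sqrt{\theta\omega}\to\infty$. Fix $h>0$ and put $m=h\sqrt{2/(q\theta\omega)}$. Whp $b\ge m/N_v$ for every $v$. For fixed uniform order statistics, each $I_{v,k}$ is nondecreasing in $b$. Replacing $b$ by $m/N_v$ in corner $v$ can therefore only decrease (7).

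After this replacement, Lemma 1(ii) puts the gaps within $o(1)$ of $Q_m^{\otimes q}$. Under that law $\Gamma\to\mathcal N(h,1)$, by Lemma 2 and Le Cam's third lemma. Since $h$ is arbitrary, $\Gamma\to\infty$ under $P_1$.

*Case 3: $\theta$ is bounded below.* Every sample point of region $v$ catches all other points with $s_v\le\min\{\kappa\delta/q,\,p\}$. The number of points in this set is binomial, with mean at least $c\kappa\min\{n\delta,\,n/\kappa\}$. Hence $\Delta/\kappa\to\infty$.

### Part (c)

In region $v$ the smallest out-degree belongs whp to the point attaining $\sigma_v$. Since $\kappa\sigma_v\to0$ in probability, the corresponding binomial count has conditional mean $(1+o_P(1))n\kappa\sigma_v$. As $\kappa\to\infty$, it follows that
$$q\Delta/\kappa=qn\min_v\sigma_v+o_P(1).$$
The right side converges to a standard exponential variable under $P_0$, and to $h$ plus such a variable under $P_1$. Rejecting when $q\Delta/\kappa>\log(1/\alpha)$ gives limiting power $\min\{1,\alpha e^h\}$. By (2), no test does better. $\blacksquare$

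## Appendix 3: Proof of Theorem 3

### The bounds for all digraph tests

If $n\zeta^d$ is bounded, then $\delta_A\asymp1/n$ and (2) gives the lower bound. So suppose that $n\zeta^d\to\infty$ and $\delta\sqrt{n/\zeta^d}\to h\in[0,\infty)$. Then $\kappa\to\infty$, $\delta=o(\zeta^d)$ and $n\delta^2\to0$.

Each active sample point $x$ defines a hyperplane $\{t_{v(x)}=u(x)\}$, and these hyperplanes cut $T\setminus A$ into cells. Reveal the position of every active point and the cell of every inactive point. These data determine the digraph.

Let $\mathcal C$ be the cell containing $o$, and let $M$ be the number of points in it. By (1), the values $(u(X_i)-t_*)/\zeta$ from the $q$ regions converge under $P_0$ to independent Poisson processes of rate $d\,t_*^{d-1}$. Hence $|\mathcal C|/\zeta^d\to V$ in law, and $F\subset\mathcal C$ whp. On this event the likelihood ratio of the revealed data is
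$$(1-\delta)^{-n}\bigl(1-\delta/|\mathcal C|\bigr)^M .$$

Given the active points, $M$ is binomial with $n(1-|A|)+O_P(\sqrt n)$ trials and success probability $|\mathcal C|/(1-|A|)$. So $(n|\mathcal C|-M)/\sqrt{n|\mathcal C|}$ converges, jointly with $|\mathcal C|/\zeta^d$, to a standard normal $Z$ independent of $V$. The log-likelihood ratio equals
$$\delta\Bigl(n-\frac M{|\mathcal C|}\Bigr)-\frac{n\delta^2}{2|\mathcal C|}+o_P(1), \tag{9}$$
which converges to $hZ/\sqrt V-h^2/(2V)$. The Fact gives the lower bound in (a) when $h=0$, and the bound on power in (b) when $h>0$.

### Reading positions from out-degrees

For a vertex $x$, let $O(x)$ consist of $x$ and its out-neighbors. Put
$$a(x)=t_*-u(x),\qquad \hat a(x)=t_*-\bigl(\#O(x)/n\bigr)^{1/d}.$$
Let $\mathbb P_n$ be the empirical measure, and put $e_n=\max_v\sup_{0\le z\le1}|\mathbb P_n(t_v\le z)-z^d|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $E_0e_n\le Cn^{-1/2}$, and $e_n\le\delta+O_P(n^{-1/2})$ under $P_1$. Whenever $|a(x)|$ or $|\hat a(x)|$ is below $1/(2q)$,
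$$|\hat a(x)-a(x)|\le Ce_n. \tag{10}$$

Vertices from the same region have nested sets $O(x)$. A vertex with $|a(x)|<1/(2q)$ catches all of its own corner $\mathcal K_{v(x)}$ and none of the other corners. Whp every corner is occupied. Two such vertices then have nested sets exactly when they share a region.

The sets $\Sigma(a_1,\dots,a_q)$ form a VC class. For small $\eta$, those with all $a_v\le\eta$ lie in a set of probability $O(\eta^d)$. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1), with the indicator of that set as envelope, gives
$$E_i\sup_{a_1,\dots,a_q\le\eta}\bigl|(\mathbb P_n-P_i)\Sigma(a_1,\dots,a_q)\bigr|\le C\sqrt{\eta^d/n},\qquad i=0,1. \tag{11}$$

### The upper bound in (a)

Put $\ell=\max\{\zeta,n^{-1/d}\}$. Then $\ell\to0$, $\ell\ge n^{-1/2}$ and $\delta_A\asymp\sqrt{\ell^d/n}$. Fix a large constant $K$. Accept the null hypothesis exactly when there are vertices $x_1,\dots,x_q$, no two with nested sets $O(x_j)$, such that
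$$K\ell\le\hat a(x_j)\le4K\ell\ \text{ for all }j,\qquad \Bigl|f-\Bigl(\sum_j\hat a(x_j)\Bigr)^d\Bigr|\le K^d\sqrt{\ell^d/n}. \tag{12}$$
Here $f$ is the fraction of vertices outside $\bigcup_jO(x_j)$. Such vertices come from distinct regions. After ordering them by region, $f=\mathbb P_n(\Sigma)$ with $\Sigma=\Sigma(a(x_1),\dots,a(x_q))$.

*Size.* By (1), the expected number of points of region $v$ with $2K\ell\le a(x)\le3K\ell$ is at least $cnK\ell/\kappa$ if $r\ge2$. It is at least $cn(K\ell)^d$ if $r<2$. Both quantities are at least $cK$, so each region has such a point with probability at least $1-e^{-cK}$.

Choose one such point from each region. By (10) and Markov's inequality, they satisfy the first condition in (12) except with probability $C/K$. The difference in the second condition is then at most the supremum in (11), with $\eta=3K\ell$, plus $C(K\ell)^{d-1}e_n$. Since $d-1\ge d/2$, this sum has mean at most $CK^{d/2}\sqrt{\ell^d/n}$ for large $n$. The upper limit of the size is thus at most $C/K$, with $C$ independent of $K$.

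*Power.* Let $\delta/\delta_A\to\infty$. The following estimates hold simultaneously for all tuples from distinct regions that satisfy the first condition in (12).

Suppose that $\delta/\ell^d\to\infty$. Then $a(x_j)\le4K\ell+Ce_n=o_P(\delta^{1/d})$, so whp $\Sigma\subset F$ and $f=0$. But
$$\Bigl(\sum_j\hat a(x_j)\Bigr)^d\ge(qK\ell)^d>K^d\sqrt{\ell^d/n},$$
and the test rejects.

Suppose instead that $\delta=O(\ell^d)$. Then $n\ell^d\to\infty$ and $e_n=o_P(\ell)$, so whp $K\ell/2\le a(x_j)\le5K\ell$. It follows that
$$|\Sigma\cap F|\ge\min\{\delta,(qK\ell/2)^d\}\ge c\delta,\qquad P_1(\Sigma)\le|\Sigma|-c\delta+o(\delta).$$
By (11) and (10), both $f-P_1(\Sigma)$ and $(\sum_j\hat a(x_j))^d-|\Sigma|$ are $o_P(\delta)$. The difference in (12) is therefore at least $c\delta/2$ whp, and the test again rejects.

### Attaining the envelope in (b)

By (9) and the Fact, it suffices to do two things under $P_0$: recover $M$ whp, and estimate $|\mathcal C|$ with error $o_P(\sqrt{\zeta^d/n})$.

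Sort the vertices with $|\hat a|\le1/(4q)$ into $q$ classes by nesting. Whp the classes correspond to the vertex regions, in some order. Here $e_n=O_P(n^{-1/2})=o_P(\zeta)$, while the values $a/\zeta$ have a Poisson limit. So whp the vertices of each class with $\hat a$ nearest to 0 on either side are the ones whose hyperplanes define $\mathcal C$. Their sets $O(x)$ determine $M$.

Substituting $\hat a$ for $a$ in the inequalities that define $\mathcal C$ estimates its volume with error $O_P(\zeta^{d-1}n^{-1/2})$. This is enough when $d\ge3$.

For $d=2$ one correction is needed. By asymptotic equicontinuity of the empirical distribution functions, there are $\eta_v=O_P(n^{-1/2})$ such that
$$\hat a(x)=a(x)+\eta_{v(x)}+o_P(n^{-1/2}),\qquad\text{uniformly over } |a(x)|\le\zeta^{1/3}.$$
Shifts of the three families of lines that sum to zero only translate a cell. It therefore suffices to estimate $\eta=\eta_1+\eta_2+\eta_3$ with error $o_P(n^{-1/2})$, and to subtract a third of the estimate from every $\hat a$.

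Fix $k$. For $j=1,\dots,k$, choose from the three classes the vertices whose values of $\hat a$ are nearest to
$$(2j+1)\sqrt\zeta,\qquad -2j\sqrt\zeta,\qquad 0,$$
respectively. The Poisson limit holds near each of these targets. So whp the chosen vertices are those whose values of $a$ are nearest to the targets. For each of the six orders of the classes, the choice thus depends only on the active points.

The resulting triangles $\Sigma_1,\dots,\Sigma_k$ have areas $(1+o_P(1))\zeta$ and are disjoint whp. Let $f_j=\mathbb P_n(\Sigma_j)$, which the digraph determines. Given the active points, the counts $nf_j$ are multinomial, with means of order $n\zeta=\kappa\to\infty$. The central limit theorem and the delta method show that the variables
$$\sqrt n\,\Bigl(\sum\hat a-\sqrt{f_j}-\eta\Bigr),\qquad j=1,\dots,k,$$
where the sum is over the $j$th triple, converge to independent $\mathcal N(0,1/4)$ variables.

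The average of $\sum\hat a-\sqrt{f_j}$ over $j$ thus estimates $\eta$ with an error that, multiplied by $\sqrt n$, converges to $\mathcal N(0,1/(4k))$. Letting $k\to\infty$ sufficiently slowly makes the error $o_P(n^{-1/2})$, for all six orders at once. $\blacksquare$
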